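# THE SHARP ELLIPTICITY RATIO FOR HESS'S CONDITION (P) IN QUASICONVEX PROBLEMS WITH ARBITRARILY MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f(u)=\int_\Omega W(\nabla u)\,dx$ on $W_0^{1,2}(\Omega;\mathbb R^m)$, where $\Omega\subset\mathbb R^n$ is bounded, $W\in C^2$, $W-\frac\lambda2|\cdot|^2$ is quasiconvex with $\lambda>0$, and $\|D^2W\|\le\Lambda$. Put $\rho_2=4$ and $\rho_n=3$ for $n\ge3$. We show that $f'$ satisfies Hess's condition (P) if $\Lambda/\lambda\le\rho_n$, and that no larger constant works for all $m$. For every larger ratio and every finite $p$ we construct, with $m$ large, a smooth uniformly polyconvex $W$ for which (P) fails and the Euler system has a solution in $W_0^{1,p}$ whose gradient is unbounded on every ball. For uniformly continuous $D^2W$ and unrestricted $m$, the number $\rho_n$ is therefore also the threshold for partial regularity of weak solutions, the endpoint being left open.

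*Key words and phrases.* Condition (P), multiple integral functional, quasiconvexity, quasimonotonicity, partial regularity, nonlinear eigenvalue problem.

**Introduction.** Hess [8] proved that a continuously differentiable function on a reflexive Banach space is weakly sequentially lower semicontinuous if its derivative satisfies a monotonicity assumption which he called condition (P). He deduced an existence theorem for nonlinear eigenvalue problems, with multiple integrals as the intended application. For such integrals, lower semicontinuity is governed by quasiconvexity (see [3]). The reach of his method is thus measured by the following

**PROBLEM (∗).** *To find the largest ratio between the bound on the second derivatives of an integrand and its constant of quasiconvexity for which condition (P) must hold.*

Condition (P) is closely related to the quasimonotonicity of the gradient of the integrand, a property stronger than quasiconvexity which is studied by Fuchs [6], Zhang [14], Hamburger [7] and Landes [9]. The difference matters for regularity. Uniform quasiconvexity gives partial regularity of minimizers (Evans [4]), whereas uniform quasimonotonicity gives it for all weak solutions [6], [7].

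Müller and Šverák [12] found a uniformly quasiconvex integrand with bounded second derivatives whose Euler system has Lipschitz, nowhere $C^1$ solutions. Székelyhidi [13] found a polyconvex one; see [10], [11] for higher dimensions. These constructions do not aim at optimal constants, and we know of no earlier determination of the ratio at which either condition (P) or partial regularity is lost.

In this note we determine both ratios when the number of components of $u$ is unrestricted. They coincide, and equal $4$ in the plane and $3$ in every higher dimension. Unlike those of [12], [13], our irregular solutions are not Lipschitz. On the other hand they satisfy $DW(\nabla u)=0$ almost everywhere, and they exist arbitrarily close to the range in which every weak solution is partially regular.

In §1 we state the positive result (Theorem 1) and the example showing that it is sharp (Theorem 2), and prove the former. The example is prepared in §2 and constructed in §3. In §4 we return to the eigenvalue problem: on smooth domains the eigenvalues are nonnegative up to the critical ratio, while beyond it they may fill the real line (Theorem 3).

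**1.** Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open, and let $X=W^{1,2}_0(\Omega;\mathbb R^m)$ with the norm $\|u\|=\|\nabla u\|_{L^2}$. Matrices carry the scalar product $\langle F,H\rangle=\operatorname{tr}F^\top H$ and the corresponding norm. A continuous function $V$ on $\mathbb R^{m\times n}$ is *quasiconvex* if $\int[V(A+\nabla\varphi)-V(A)]\,dx\ge0$ for all matrices $A$ and all smooth $\varphi$ of compact support. It is *polyconvex* if it is a convex function of the minors; it is then quasiconvex.

DEFINITION. Let $0<\lambda<\Lambda$. A function $W\in C^2(\mathbb R^{m\times n})$ is of class $\mathcal Q(\lambda,\Lambda)$ if $W-\frac\lambda2|\cdot|^2$ is quasiconvex and $|D^2W(F)[H,H]|\le\Lambda|H|^2$ for all $F,H$.

For such $W$ the functional $f(u)=\int_\Omega W(\nabla u)\,dx$ is continuously differentiable on $X$. Its derivative satisfies *condition* (P) if $u_k\rightharpoonup u$ implies $\limsup(f'u_k,u_k-u)\ge0$. It is of *type* $(S)^+$ if $u_k\rightharpoonup u$ and $\limsup(f'u_k,u_k-u)\le0$ together imply $u_k\to u$. We put
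$$\rho_2=4,\qquad \rho_n=3\quad(n\ge3).$$

**THEOREM 1.** *Let $W$ be of class $\mathcal Q(\lambda,\Lambda)$ with $\Lambda\le\rho_n\lambda$. Then $f'$ satisfies condition (P), and there is $\mu=\mu(n,\lambda,\Lambda)\ge0$ such that*
$$\int\langle DW(A+\nabla\varphi),\nabla\varphi\rangle\,dx\ge\mu\int|\nabla\varphi|^2dx\tag{1}$$
*for all $A$ and all compactly supported $\varphi\in W^{1,2}(\mathbb R^n;\mathbb R^m)$. If $\Lambda<\rho_n\lambda$, then $\mu>0$ and $f'$ is of type $(S)^+$.*

The principal result of this note is that $\rho_n$ cannot be increased.

**THEOREM 2.** *Let $n\ge2$, $\Lambda>\rho_n\lambda>0$ and $2\le p<\infty$. There exist an integer $m$ and a function $W\in C^\infty(\mathbb R^{m\times n})$ of class $\mathcal Q(\lambda,\Lambda)$, with bounded derivatives of each order $\ge2$ and with $W-\frac\lambda2|\cdot|^2$ nonnegative and polyconvex, such that for every $\Omega$:*

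(a) *$f'$ does not satisfy condition (P);*

(b) *there is $u\in W_0^{1,p}(\Omega;\mathbb R^m)$ such that $DW(\nabla u)=0$ almost everywhere and $\nabla u$ is essentially unbounded on every ball in $\Omega$.*

We recall the regularity theorem for quasimonotone systems [6], [7]. If $D^2W$ is bounded and uniformly continuous and (1) holds with $\mu>0$, then every weak solution $u\in W^{1,2}(\Omega;\mathbb R^m)$ of $\operatorname{div}DW(\nabla u)=0$ is of class $C^1$ on an open set of full measure. Hence we have the

**COROLLARY.** *Consider integrands of class $\mathcal Q(\lambda,\Lambda)$ with uniformly continuous second derivatives. If $\Lambda/\lambda<\rho_n$, every $W^{1,2}$ weak solution of the Euler system is $C^1$ on an open set of full measure, whatever $m$ may be. If $\Lambda/\lambda>\rho_n$, then for some $m$ and some such integrand there is a weak solution which is $C^1$ on no ball.*

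In all proofs we divide $W$ by $\Lambda$ and so assume $\Lambda=1$. We write
$$t=1-\lambda,\qquad\kappa=\min\{nt,2\}.$$
The inequality $1/t+1/\kappa\ge2$ holds exactly when $t\le(n+1)/(2n)$ or $t\le2/3$. Therefore
$$\Lambda\le\rho_n\lambda\quad\Longleftrightarrow\quad \frac1t+\frac1\kappa\ge2.\tag{2}$$

PROOF OF THEOREM 1. For fixed $F$, the quadratic form $B(H)=|H|^2-D^2W(F)[H,H]$ satisfies $0\le B(H)\le2|H|^2$. Quasiconvex functions are convex along rank-one lines, so $B(H)\le t|H|^2$ if $H$ has rank one. Write an arbitrary $H$ as $H_1+\dots+H_n$, where $H_j$ retains only the $j$th column. Then
$$B(H)^{1/2}\le\sum B(H_j)^{1/2}\le t^{1/2}\sum|H_j|\le(nt)^{1/2}|H|.$$
Thus $0\le B(H)\le\kappa|H|^2$.

Let $\int|\nabla\varphi|^2dx=1$ and
$$h(s)=\frac{s^2}2-\int[W(A+s\nabla\varphi)-W(A)]\,dx.$$
Then $h(0)=h'(0)=0$ and $0\le h''\le\kappa$. Quasiconvexity, which extends to our $\varphi$ by density, gives $h(s)\le ts^2/2$. Put $y=h'(1)\in[0,\kappa]$. On $[0,1]$ we have $h'(s)\ge\max\{0,y-\kappa(1-s)\}$, whence $h(1)\ge y^2/(2\kappa)$. By convexity,
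$$\frac{y^2}{2\kappa}+y(s-1)\le h(s)\le\frac{ts^2}2\quad\text{for all }s.$$
Taking $s=y/t$ we obtain $y\le2(1/t+1/\kappa)^{-1}$. The left side of (1) equals $1-y$, so (1) holds with
$$\mu=1-2(1/t+1/\kappa)^{-1}.$$
By (2), $\mu\ge0$, and $\mu>0$ if $\Lambda<\rho_n\lambda$.

The passage from (1) to (P) is a standard localization (compare [9], [14]), which we include. Let
$$\Theta(A,H)=\langle DW(A+H)-DW(A),H\rangle-\mu|H|^2.$$
Then $\int\Theta(A,\nabla\varphi)\,dx\ge0$ by (1), and
$$|\Theta(A,H)-\Theta(A',H')|\le2|A-A'||H|+2(|H|+|H'|)|H-H'|.\tag{3}$$
Suppose $z_k=u_k-u\rightharpoonup0$ in $X$, all functions being extended by zero. We claim that $\liminf\int\Theta(\nabla u,\nabla z_k)\,dx\ge0$. Pass to a subsequence which realizes the lower limit and along which $|\nabla z_k|^2dx$ converges weakly to a measure $\nu$.

Given $\delta>0$, choose a cubic grid with $\nu$-null faces, so fine that the step function $A(x)$ formed by the averages of $\nabla u$ is within $\delta$ of $\nabla u$ in $L^2$. Choose a smooth $\zeta$, $0\le\zeta\le1$, vanishing near the faces, with $\int(1-\zeta)^2d\nu<\delta^2$. Since $z_k\to0$ in $L^2$,
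$$\limsup\|\nabla(\zeta z_k)-\nabla z_k\|_{L^2}\le\delta.$$
On each cube the integral of $\Theta(A(x),\nabla(\zeta z_k))$ is nonnegative. By (3) the lower limit in question is at least $-C\delta$, with $C$ independent of $\delta\le1$, and the claim follows. As $(f'u,z_k)\to0$, we have shown that
$$\liminf\,[(f'u_k,u_k-u)-\mu\|u_k-u\|^2]\ge0.$$
This gives (P), and $(S)^+$ if $\mu>0$. Q.E.D.

**2.** The proof of Theorem 2 rests on three lemmas. Let $b_0,\dots,b_n$ be the vertices of a simplex in $\mathbb R^n$ with $0$ in its interior, and write $0=\sum\alpha_jb_j$ with $\alpha_j>0$, $\sum\alpha_j=1$. A *splitting* of a matrix $F$ replaces it by the $n+1$ matrices $F+a\otimes b_j$, where $a$ is a fixed vector, and assigns to them the probabilities $\alpha_j$. In particular, one row of $F$ may be replaced by the vertices of any simplex containing that row in its interior. Successive splittings form a tree.

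Part (a) of the first lemma is the familiar pyramid construction (compare [12, Lemma 3.1]).

**LEMMA 1.** *Let $O\subset\mathbb R^n$ be bounded and open. There are a Lipschitz function $\psi$ on $\mathbb R^n$, vanishing outside $O$, and disjoint sets $O_j\subset O$ of measure $\alpha_j|O|$, such that $\nabla\psi=b_j$ a.e. on $O_j$. One can arrange either that*

(a) *all the $O_j$ are open, or that*

(b) *$O_1,\dots,O_n$ are open and their union is dense in $O$.*

PROOF. (a) The function $\min_j(1+b_j\cdot x)$ is positive on a bounded open polytope and vanishes on its boundary. By Vitali's theorem, $O$ is exhausted up to a null set by disjoint homothetic copies of this polytope, as small as we please. Place the rescaled function on each copy. The measures of the $O_j$ are determined by $\int\nabla\psi\,dx=0$.

(b) Put $c_k=(1-2^{-k})b_0$. This point is interior to the simplex with vertices $c_{k+1},b_1,\dots,b_n$. Start with $\psi_0=0$ and $P_0=O$. Given $\psi_k$ and an open set $P_k$ on which $\nabla\psi_k=c_k$, apply (a) on $P_k$ to that simplex translated by $-c_k$, with copies of diameter less than $2^{-k}$. Add the resulting function to $\psi_k$ to obtain $\psi_{k+1}$. Let $P_{k+1}$ be the open piece on which the new gradient is $c_{k+1}$, and assign the other open pieces to $O_1,\dots,O_n$.

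The gradients converge boundedly almost everywhere, to $b_j$ on $O_j$ for $j\ge1$ and to $b_0$ on $O_0=\bigcap P_k$. This defines $\psi$, and the measures are determined as before. A ball in $O$ missing $O_1\cup\dots\cup O_n$ would be almost covered by the copies used at every stage. For large $k$ it would contain one of them. This is impossible, since each copy meets $O_1$. Q.E.D.

Let $T_0\subset\mathbb R^n$ be a simplex with $0$ in its interior. For $d>n$ let $\mathcal S$ be the set of $d\times n$ matrices which have exactly $n$ nonzero rows, each a vertex of $T_0$. It will be essential that the cardinality of $\mathcal S$ grows only polynomially with $d$.

**LEMMA 2.** *For each $Y\in\mathbb R^{d\times n}$ and all sufficiently large $\Gamma$, there is a finite tree of splittings starting from $Y$ whose set of final matrices is exactly $\Gamma\mathcal S$.*

PROOF. We keep a set $I$ of indices outside which all rows vanish, starting with $I=\{1,\dots,d\}$. If $|I|>n$, select $n+1$ indices in $I$. Replace the corresponding rows, one after another, by the vertices of simplices around them. Choose these simplices so that any $n$ of all their vertices are linearly independent.

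In each outcome the new rows $z_0,\dots,z_n$ satisfy a relation $\sum c_jz_j=0$ with all $c_j\ne0$. The vectors $b_j=-c_jz_j$ span $\mathbb R^n$ and have sum zero, so they are the vertices of a simplex with barycenter $0$. Split with these $b_j$ and with the vector $a$ whose entries are $1/c_j$ at the selected indices and $0$ elsewhere. In the $j$th outcome the row $z_j$ has become zero, and we delete its index from $I$.

Continue until $|I|=n$. Every set of $n$ indices occurs, because at each step any one of the $n+1$ selected indices can be deleted. Only finitely many matrices have arisen, so for large $\Gamma$ all their rows are interior to $\Gamma T_0$. Finally replace the rows indexed by $I$ by the vertices of $\Gamma T_0$. Q.E.D.

For the rest of this section and in §3 we assume $1=\Lambda>\rho_n\lambda$. By (2), and since $t<\kappa\le nt$, we can fix $\theta\in(0,1)$ such that $\kappa'=t(1+(n-1)\theta)$ satisfies
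$$\kappa'<\kappa\le2,\qquad 1/t+1/\kappa'<2.$$
Put $\beta=\frac12(1/t-1/\kappa')$ and define $\gamma>0$ by
$$2\gamma=1-\tfrac12(1/t+1/\kappa')=1-\beta-1/\kappa'=1+\beta-1/t.\tag{4}$$

Let $J\in\mathbb R^{d\times n}$ be zero or an isometry, that is, $J^\top J=I_n$. Define
$$B_J(H)=t|H|^2-t\theta\big(|J^\top H|^2-\langle J,H\rangle^2\big),\qquad H\in\mathbb R^{d\times n}.$$
This form has the eigenvalue $t$ on $\{H:J^\top H=0\}$. For an isometry $J$ it has in addition the eigenvalue $t(1-\theta)$ on $\{JA:\operatorname{tr}A=0\}$, and the eigenvalue $\kappa'$ on $\mathbb RJ$. For $A=J^\top H$ we have
$$|A|^2-(\operatorname{tr}A)^2=\tfrac12|A-A^\top|^2-2\sum_{i<j}(A_{ii}A_{jj}-A_{ij}A_{ji}),$$
and the minors of $A$ are linear combinations of those of $H$. Consequently
$$t|\cdot|^2-B_J\ \text{ is polyconvex},\qquad t(1-\theta)|H|^2\le B_J(H)\le2|H|^2.\tag{5}$$

Let $B_J^*(D)=\sup_H[2\langle H,D\rangle-B_J(H)]$ be the dual form, whose eigenvalues are the reciprocals of those of $B_J$. Put
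$$\Phi_J(Y,Y')=|Y'-Y|^2+\beta(|Y'|^2-|Y|^2)-B_J^*(Y'-Y).$$

**LEMMA 3.** *There are $\varepsilon\in(0,\frac18)$ and $C_0\ge1$, independent of $d$, with the following property. Let $s,s'\ge0$ and $\sigma=\max\{s,s'\}$. Let $J$ be an isometry if $s>0$ and zero if $s=0$, and likewise for $J'$ and $s'$. Suppose*
$$|Y-sJ|\le2\varepsilon s,\qquad|Y'-s'J'|\le2\varepsilon s'.$$
*Then $\Phi_J(Y,Y')\ge-C_0\sigma^2$. Moreover $\Phi_J(Y,Y')\ge\gamma\sigma^2$ in each of the cases*

(i) $|J^\top J'|\le\varepsilon$;

(ii) *$J=J'$ and $\min\{s,s'\}\le\varepsilon\sigma$.*

PROOF. An isometry has norm $\sqrt n$, so
$$s\le|Y|\le2\sqrt n\,s,\qquad s'\le|Y'|\le2\sqrt n\,s'.\tag{6}$$
By (5), $\Phi_J$ is a quadratic form in the pair $(Y,Y')$ whose norm is bounded in terms of $n,t,\theta$. This gives $C_0$.

By (4) and the list of eigenvalues,
$$\Phi_J(Y_0,Y_0')\ge2\gamma(|Y_0|^2+|Y_0'|^2)$$
whenever $Y_0\in\mathbb RJ$ and $J^\top Y_0'=0$, and also whenever $Y_0=0$ and $Y_0'\in\mathbb RJ$. In case (i) take the pair $(sJ,\ s'(J'-JJ^\top J'))$. In case (ii) take $(sJ,0)$ if $s\ge s'$, and $(0,s'J)$ otherwise. The chosen pair is within $C(n)\varepsilon\sigma$ of $(Y,Y')$. By (6), therefore,
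$$\Phi_J(Y,Y')\ge(2\gamma-C(n,t,\theta)\varepsilon)\sigma^2,$$
and it suffices to take $\varepsilon$ small. Q.E.D.

**3.** PROOF OF THEOREM 2. We construct an unbounded set $K$ of matrices, a map with gradient in $K$, and an integrand having every point of $K$ as a local minimum. The use of an infinite tree with geometrically growing matrices is in the spirit of the staircase laminates of Faraco [5]; see also [1]. Prescribing a polyconvex integrand through inequalities between pairs of points follows Székelyhidi [13]. The sharp constant comes from arranging that two branches of the tree, once they have separated, continue for a long time in almost orthogonal directions.

*Step 1. The constants.* Take $\varepsilon,C_0$ from Lemma 3, and an integer $L$ with
$$(L-1)\gamma\ge3C_0.\tag{7}$$
Choose $T_0$ with vertices of length at most $\varepsilon/\sqrt n$, so that $|S|\le\varepsilon$ for $S\in\mathcal S$.

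For $l=1,\dots,n$ choose a simplex $T_l$ with $0$ in its interior, each of whose vertices is within $\varepsilon/\sqrt n$ of $e_l$ or of $-e_l$. One may take $-e_l$ together with the vertices of a small $(n-1)$-simplex centered at $e_l$ and perpendicular to it. Let $\mathcal R$ be the set of $n\times n$ matrices whose $l$th row is a vertex of $T_l$ for each $l$. Every $R\in\mathcal R$ is within $\varepsilon$ of a diagonal matrix $\hat R$ with diagonal entries $\pm1$.

We call the elements of $\mathcal S\times\mathcal R$ *letters*, strings of $L$ letters *words*, and strings of fewer than $2L$ letters (including the empty string) *labels*. Take $d=nq$. The number of labels is bounded by a polynomial in $q$. Hence for large $q$ there are unit vectors $\xi_v\in\mathbb R^q$, one for each label $v$, with $|\xi_v\cdot\xi_{v'}|\le\varepsilon/\sqrt n$ for $v\ne v'$. Indeed, if the coordinates are independent random signs divided by $\sqrt q$, Hoeffding's inequality bounds the probability of failure for a given pair by $2\exp(-q\varepsilon^2/(2n))$.

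Fix such a $q\ge2$. Stacking the matrices $(\xi_v)_1I_n,\dots,(\xi_v)_qI_n$ gives isometries $E_v\in\mathbb R^{d\times n}$ with
$$|E_v^\top E_{v'}|\le\varepsilon\qquad(v\ne v').\tag{8}$$

Let $\mathcal Y$ be the finite set consisting of $0$ and all matrices $E_vR+S$. Choose $\Gamma\ge1/\varepsilon$ so large that Lemma 2 applies to every $Y\in\mathcal Y$, and fix one tree for each $Y$. Follow this tree by $n$ splittings with the simplices $T_1,\dots,T_n$, which select the rows of a matrix $R\in\mathcal R$. Each letter $(S,R)$ then occurs with probability at least some $\pi_0>0$, whatever $Y\in\mathcal Y$ may be. Finally choose $N\ge2$ with
$$\Gamma^p(1-\pi_0^L)^N<1,\tag{9}$$
and put $m=NLd$.

*Step 2. The set $K$.* Divide the rows of an $m\times n$ matrix into $N$ *blocks*, numbered modulo $N$. Divide each block into $L$ *cells*, each a $d\times n$ matrix. Put $s_j=\Gamma^{\lfloor j/N\rfloor}$.

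A finite sequence of words $w_0,\dots,w_k$ determines a matrix as follows. Start from zero. At time $j=0,\dots,k$, overwrite block $j$ by placing in its $i$th cell the matrix
$$s_j(E_vR+S).\tag{10}$$
Here $(S,R)$ is the $i$th letter of $w_j$, and the label $v$ consists of $w_{j-1}$ followed by the first $i-1$ letters of $w_j$. By $w_{-1}$ we mean the empty string.

We attach to this cell the *scale* $s=s_j$ and the isometry $J=E_v\hat R$. To a cell never written we attach $s=0$ and $J=0$. In both cases the content of the cell is within $2\varepsilon s$ of $sJ$.

Fix a word $w^*$. Call a sequence *complete* if its last word, and no other, is $w^*$. Let $K$ consist of $0$, which belongs to the empty sequence, and of the matrices of all complete sequences. For each $G\in K$ fix one sequence producing it. Let $B_G$ be the quadratic form on $\mathbb R^{m\times n}$ obtained by summing the forms $B_J$ over the cells of $G$. It satisfies (5), and its dual $B_G^*$ is the sum of the $B_J^*$.

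*Step 3. The basic inequality.* We claim that, with $r=\frac14(32nL)^{-1/2}$,
$$|G'-G|^2+\beta(|G'|^2-|G|^2)-B_G^*(G'-G)\ge4r|G'-G|\qquad(G,G'\in K).\tag{11}$$
The left side is the sum of $\Phi_J(Y,Y')$ over corresponding cells $Y,Y'$ of $G,G'$. Let $(w_j)$ and $(w'_j)$ be the two sequences. For each block let $\sigma$ be the larger of its scales in $G$ and $G'$. If the two scales are equal and positive, the block was last written at the same time $j$ in both sequences. We call the block

- *good* if its scales differ, or if it was last written at the same time $j$ and $w_{j-1}\ne w'_{j-1}$;
- *bad* if it was last written at the same time $j$, $w_{j-1}=w'_{j-1}$ and $w_j\ne w'_j$.

Every other block is the same in $G$ and $G'$ and contributes zero.

Call a cell *exceptional* if it is written in both matrices, with equal labels and different letters. A label contains all earlier letters of its block, so a block has at most one exceptional cell. That cell contributes at least $-C_0\sigma^2$.

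Consider a cell which is not exceptional. If it is unwritten in one of the matrices, or if its labels differ, then case (i) of Lemma 3 applies, by (8). Otherwise labels and letters agree, so $J=J'$. Then either the scales differ, and case (ii) applies because $\Gamma\ge1/\varepsilon$, or they are equal and $Y=Y'$. The last alternative does not occur in a good block. By (7), a good block thus contributes at least
$$((L-1)\gamma-C_0)\sigma^2\ge2C_0\sigma^2,$$
while a bad block contributes at least $-C_0\sigma^2$.

Next, *the cyclic successor of a bad block is good, and its $\sigma$ is at least as large.* Let the bad block have been last written at time $j$. Since $w_j\ne w'_j$, these words are not both $w^*$, so at least one sequence continues to time $j+1$. Neither reaches time $j+N$. In a sequence which continues, block $j+1$ was therefore last written at time $j+1$ and has scale $s_{j+1}\ge s_j$. If both sequences continue, this block is good because $w_j\ne w_j'$. If one stops at time $j$, its scale in this block is $s_{j+1}/\Gamma$ or $0$, and the block is again good.

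Let $\Sigma$ be the sum of $\sigma^2$ over the good blocks. The corresponding sum over the bad blocks is at most $\Sigma$. Hence the left side of (11) is at least $C_0\Sigma\ge\Sigma$, and (6) gives $|G'-G|^2\le32nL\Sigma$. If $G\ne G'$, there is a good block, so $\Sigma\ge1$. Then $\Sigma\ge\Sigma^{1/2}\ge4r|G'-G|$, which proves (11).

*Step 4. The integrand.* For $G\in K$ put
$$U_G(F)=\tfrac12|F-G|^2+\tfrac\beta2|G|^2.$$
Let $\mathcal C$ be the class of real-valued functions $V$ for which $V-\frac\lambda2|\cdot|^2$ is polyconvex and $V+\frac12|\cdot|^2$ is convex. A real-valued function is polyconvex if and only if it satisfies Jensen's inequality for every finitely supported probability measure for which all minors satisfy it with equality [3, Theorem 5.6]. Also, the minors of $F+H$ are affine functions of those of $F$. It follows that $\mathcal C$ is stable under translations, addition of affine functions, convex combinations, finite-valued suprema and mollification.

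For $G\in K$ and $|Z|\le2r$, the function
$$V_{G,Z}(F)=U_G(F)-\tfrac12B_G(F-G-Z)$$
belongs to $\mathcal C$ by (5). It lies below every $U_{G'}$. Indeed, with $F=G+Z+H$ and $D=G'-G$,
$$\begin{aligned}2(U_{G'}-V_{G,Z})(F)&=|D|^2+\beta(|G'|^2-|G|^2)-2\langle Z,D\rangle-[2\langle H,D\rangle-B_G(H)]\\&\ge|D|^2+\beta(|G'|^2-|G|^2)-4r|D|-B_G^*(D),\end{aligned}$$
which is nonnegative by (11). Define
$$W_0=\sup\{V\in\mathcal C:\ V\le U_G\text{ for all }G\in K\}.$$
Then $W_0\in\mathcal C$ and $W_0\ge V_{0,0}=\frac\lambda2|\cdot|^2$. Since $V_{G,Z}$ touches $U_G$ at $G+Z$, we have $W_0=U_G$ on the ball of radius $2r$ about each $G\in K$.

The upper bound on the second derivatives follows from a translation argument familiar for envelopes (compare [2]). For fixed $H$, the function
$$F\mapsto\tfrac12\big(W_0(F+H)+W_0(F-H)-|H|^2\big)$$
belongs to $\mathcal C$ and lies below every $U_G$, hence below $W_0$. Thus the continuous function $\frac12|\cdot|^2-W_0$ is midpoint convex, and so convex. Since $\frac12|\cdot|^2+W_0$ is convex too, $-I\le D^2W_0\le I$ in the sense of distributions.

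Let $W$ be the convolution of $W_0$ with an even, nonnegative mollifier supported in the ball of radius $r$. Then $W$ is smooth, $-I\le D^2W\le I$, the higher derivatives are bounded, and $W-\frac\lambda2|\cdot|^2$ is nonnegative and polyconvex. Moreover
$$DW(G+Z)=Z\qquad(G\in K,\ |Z|\le r).\tag{12}$$

*Step 5. Proof of* (b). We carry out the overwriting of Step 2 by splittings, starting from the zero matrix and treating the cells of each block in order. Before it is overwritten at time $j$, a cell contains $(s_j/\Gamma)Y$ with $Y\in\mathcal Y$. Its new label $v$ is already determined by the earlier letters. The tree fixed for $Y$, multiplied by $s_j/\Gamma$, changes the content into $s_jS$. Then $n$ splittings with the vectors $a=s_jE_ve_l$ and the simplices $T_l$ produce (10). No other cell is affected.

A branch is terminated as soon as a word $w_j$ equal to $w^*$ is completed. All terminal matrices lie in $K$. A node has at most one terminal child, since the last splitting for a word gives different last letters to its different children.

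Given the past, each word equals $w^*$ with probability at least $\pi_0^L$. A branch therefore reaches time $kN$ with probability at most $(1-\pi_0^L)^{kN}$. All matrices occurring before time $(k+1)N$ have norm at most $C\Gamma^k$, with $C$ independent of $k$. By (9), almost every branch terminates, and the largest norm along a branch has finite $p$th moment.

We realize this tree on $\Omega$. Assign $\Omega$ to the root and put $u_0=0$. Suppose that each nonterminal node of depth $l$ has been assigned an open set on which $\nabla u_l$ equals its matrix a.e. On that set add $a\psi$, where $a$ is the vector of the next splitting and $\psi$ comes from Lemma 1, and assign the sets $O_j$ to the children. If the node has a terminal child, use version (b) with $b_0$ corresponding to that child. Otherwise use version (a).

There are finitely many nodes of each depth, so this defines Lipschitz maps $u_l$ vanishing outside $\Omega$. The measure of the set assigned to a node is $|\Omega|$ times its probability. Hence $\sup_l|\nabla u_l|\in L^p$, and for almost every $x$ the sequence $\nabla u_l(x)$ is eventually constant with value in $K$. By dominated convergence, $u_l$ converges in $W_0^{1,p}$ to a map $u$ with
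$$\nabla u\in K\quad\text{a.e.}\tag{13}$$
By (12), $DW(\nabla u)=0$ a.e.

The open sets of the nonterminal children of a nonterminal node have dense union in the set of that node. Therefore, for every $k$, any ball in $\Omega$ meets the open set of a nonterminal node belonging to a time $j\ge kN$. Every terminal descendant of that node has a cell of scale at least $\Gamma^k$. By (6), $|\nabla u|\ge\Gamma^k$ a.e. on that set. This proves (b).

*Step 6. Proof of* (a). Take the map $u$ of Step 5 for the unit cube, and let
$$\chi(s)=\int\langle DW(s\nabla u),s\nabla u\rangle\,dx.$$
Since $D^2W$ is bounded, $\chi$ is continuously differentiable. By (12) and (13), $\chi(1)=0$ and $\chi'(1)=\int|\nabla u|^2dx>0$. Fix $s<1$ with $\chi(s)<0$.

Divide a cube $Q\subset\Omega$ into $k^n$ equal cubes. On each of them, with corner $x_0$ and side $\delta$, put $\varphi_k(x)=s\delta\,u((x-x_0)/\delta)$. Put $\varphi_k=0$ outside $Q$. The sequence $\varphi_k$ is bounded in $X$ and tends to zero in $L^2$, so $\varphi_k\rightharpoonup0$. But
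$$(f'\varphi_k,\varphi_k)=|Q|\chi(s)<0\quad\text{for all }k.$$
Thus (P) fails. Q.E.D.

REMARK. Theorem 1 covers functionals whose derivatives are not monotone. Take $W$ and $u$ from Theorem 2 with $\Lambda/\lambda$ close to $\rho_n$, and add $\frac\lambda4|F|^2$ to $W$. The new ratio $(2\Lambda+\lambda)/(3\lambda)$ is less than $\rho_n$. The new functional satisfies $f(u)-f(0)\ge\frac{3\lambda}4\|u\|^2>\frac\lambda2\|u\|^2=(f'u,u)$, so it is not convex.

**4.** Let $g(u)=\frac12\int_\Omega|u|^2dx$ and $M_c(g)=\{u\in X:g(u)=c\}$. We call $\tau\in\mathbb R$ an eigenvalue if $f'u=\tau g'u$ for some $u\ne0$. Let $\tau_1$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$.

For this $g$, Hess's result [8, Theorem 2] reads as follows. If $f'$ is continuous and satisfies (P), and $f(u)\to+\infty$ as $\|u\|\to\infty$, then for every $c>0$ the function $f$ attains its infimum on $M_c(g)$ at an eigenfunction.

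**THEOREM 3.** *Let $\Omega$ have smooth boundary.*

(a) *If $W$ is of class $\mathcal Q(\lambda,\Lambda)$ with $\Lambda\le\rho_n\lambda$, then every $M_c(g)$, $c>0$, contains an eigenfunction, and all eigenvalues lie in $[\mu\tau_1,\infty)$.*

(b) *If $\Lambda>\rho_n\lambda$ and $W$ is the integrand constructed for Theorem 2 with $p>n$, then every real $\tau$ is an eigenvalue. It has an eigenfunction on $M_c(g)$ for all sufficiently small $c>0$, the bound on $c$ depending on $\tau$.*

PROOF. (a) Quasiconvexity gives $f(u)\ge f(0)+\frac\lambda2\|u\|^2$, so Hess's result applies by Theorem 1. For an eigenfunction, (1) with $A=0$ gives
$$\tau\int_\Omega|u|^2dx=(f'u,u)\ge\mu\|u\|^2\ge\mu\tau_1\int_\Omega|u|^2dx.$$

(b) Recall that we have normalized $\Lambda=1$. If $\tau$ is a Dirichlet eigenvalue of $-\Delta$, all small multiples of a corresponding eigenfunction solve $f'u=\tau g'u$, by (12) with $G=0$.

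Otherwise assume $0\in\Omega$. Take the map $u$ of Step 5 for the unit ball, extend it by zero, and put $u_\delta(x)=\delta u(x/\delta)$ for small $\delta>0$. Then $\nabla u_\delta\in K$ a.e. in $\Omega$. Solve
$$-\Delta z_\delta-\tau z_\delta=\tau u_\delta\ \text{ in }\Omega,\qquad z_\delta=0\ \text{ on }\partial\Omega.$$
Since $p>n$, the $W^{2,p}$ estimate gives $\|z_\delta\|_{C^1}\le C\|u_\delta\|_{L^p}\to0$ as $\delta\to0$. For small $\delta$, (12) yields $DW(\nabla u_\delta+\nabla z_\delta)=\nabla z_\delta$, and hence
$$f'(u_\delta+z_\delta)=-\Delta z_\delta=\tau g'(u_\delta+z_\delta).$$
The function $u_\delta+z_\delta$ is not zero, as its gradient is unbounded. Finally $g(u_\delta+z_\delta)$ is continuous in $\delta$ and tends to zero with $\delta$, so it takes all small positive values. Q.E.D.

REMARK. The number $m$ in Theorem 2 depends on $n$, $\Lambda/\lambda$ and $p$, and we have not determined the best constant for a fixed $m$. Nor do we know whether partial regularity holds at $\Lambda=\rho_n\lambda$, or whether the threshold is the same for Lipschitz solutions.
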